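# Sampling on Singular Constraints: The Critical Landing Exponent of Orthogonal-Space Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal-space Langevin dynamics (O-Langevin) enforces a constraint $g(x)=0$ by diffusing on the level sets of $g$ while the level decays according to $\dot z=-\alpha z^{1+\beta}$. Existing guarantees concern regular constraints. In Bayesian deep learning, however, $g$ is a training loss, and its gradient vanishes on the entire feasible set. We determine the long-time behavior of O-Langevin for every real-analytic $g$ with compact connected levels, with no assumption on the singularities. There is a critical exponent $a_1$, depending only on $g$. If $\beta>a_1$, the sampler tracks the conditioned measure with total variation error $t^{-1+a_1/\beta+o(1)}$ or smaller. If $\beta<a_1$, it never forgets its initialization. For all $\beta>0$ outside a discrete set we also identify the limit: it is a mixture of finitely many wells, counted by the small eigenvalues of the level sets. The choice $\beta=\max\{1,d-2\}$ always succeeds in $\mathbb R^d$. For every $d\ge4$, there is a polynomial least-squares loss on which all $\beta\in[0,1]$ fail.

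## 1 Introduction

Many learning problems ask for samples from a density $\pi$ conditioned on an equation $g(x)=0$. Zhang, Liu and Tong [1] proposed a method that needs neither projections nor a feasible starting point. Their O-Langevin dynamics explores the current level set of $g$, and a normal drift lowers the level at speed $\alpha g^{1+\beta}$. They analyze $\beta\in(0,1]$ and recommend $\beta=0$ in practice.

Their largest experiment takes $g$ to be the training loss of a neural network. Such constraints lie outside the available theory. The regularity condition in [1] forces the density of $g$ under $\pi$ to stay bounded above and below near zero. For a sum of $n$ independent squared residuals this density is of order $z^{n/2-1}$, so the condition fails unless $n=2$. The analysis also assumes a Poincaré constant that is uniform over nearby levels. Near a singular zero set this constant can diverge, because mass collects around degenerate points and the passages between them become thin.

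We ask how fast the sampler may land on such a set, and what it samples when it lands faster. The exponent $\beta$ turns out to be a cooling schedule with a sharp critical value. Our contributions are the following.

- We prove that O-Langevin converges from every start when $\beta>a_1$ and retains memory of its start when $\beta<a_1$ (Theorem 4.2). Neither $\alpha$ nor $\pi$ affects the threshold.
- We describe the limit at every noncritical $\beta>0$. It is a mixture of finitely many conditioned measures, each of which receives positive weight from every start (Theorem 4.3).
- We show that the worst critical exponent in dimension $d\ge3$ lies between $(d-1)/2$ and $d-2$. Some $\beta\in[0,1]$ works for all analytic constraints exactly when $d\le3$ (Section 6).

Two obstacles separate this from classical annealing. First, an arbitrary analytic singularity has no normal form from which wells and bottlenecks can be read off. Second, moving the level distorts the density by a power of $z$, which is the same order as the barriers themselves. Section 5 explains how we handle both.

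## 2 Related Work

**Sampling with Landing.** Projection methods such as [3] work on smooth submanifolds. Jeon, Muehlebach and Tao [2] extend the landing approach of [1] to several equalities and inequalities, and prove exponential convergence in Wasserstein distance. They require linearly independent constraint gradients on the feasible set, which excludes every nonnegative loss.

**Simulated Annealing.** Hajek [4] and Holley, Kusuoka and Stroock [5] found the critical logarithmic schedules for energy barriers. Our threshold is an analogue in which all barriers are entropic and the schedule is polynomial. We follow their program, and the method of differentiating an $L^2$ norm or an entropy along a moving target comes from [5, 6].

**Singular Loss Landscapes.** Watanabe [7] describes the concentration of singular posteriors through learning coefficients. Gong, He and Shen [8] obtain temperature-independent Poincaré constants under a local Polyak–Łojasiewicz condition, where the minimizers form a manifold. Larsson [9] studies Langevin dynamics along analytic zero sets. Wang and Zhu prove an Eyring–Kramers formula for singular wells separated by a Morse saddle [10] and study the selection of singular minimizers by annealing [11]. To our knowledge, a sharp schedule for the entropic barriers of a general analytic function has not been obtained before.

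**Analysis on Subanalytic Sets.** Gromov [12] used decompositions of semialgebraic sets to count small eigenvalues. Valette and Valette [13] proved Poincaré inequalities on subanalytic domains. Our dynamical problem needs nearly optimal test functions that are subanalytic jointly in the point and the level, and we construct these directly.

## 3 Preliminaries

**Setting.** Let $d\ge2$, let $\pi$ be a smooth positive density on $\mathbb R^d$, and let $g$ be real analytic. Write $\mathcal G_z=\{g=z\}$. We assume the following throughout.

**Assumption 3.1.** For some $z_*\in(0,1]$, the set $\{0\le g\le z_*\}$ is compact, and $\mathcal G_z$ is nonempty and connected for $0<z\le z_*$.

Connectedness is necessary for convergence, since the dynamics cannot change components. Put $W=\{0<g\le z_*\}$. By the Łojasiewicz inequality we may shrink $z_*$ so that
$$\|\nabla g\|\ge c\,g^\theta\quad\text{on }W,\qquad\text{for some }\theta\in[0,1).$$
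Constants $c,C>0$ may depend on $g,\pi,d$ and on fixed parameters, but never on $z$.

**O-Langevin.** Define
$$D=I-\frac{\nabla g\nabla g^\top}{\|\nabla g\|^2},\qquad Z=\frac{g\,\nabla g}{\|\nabla g\|^2},\qquad \mathcal AY=\nabla\cdot Y+\nabla\log\pi\cdot Y .$$
For $\alpha>0$ and $\beta\ge0$, the dynamics of [1] is
$$dx_t=\big(-\alpha g^\beta Z+D\nabla\log\pi+\nabla\cdot D\big)(x_t)\,dt+\sqrt2\,D(x_t)\,dB_t .$$
The level $z_t=g(x_t)$ solves $\dot z_t=-\alpha z_t^{1+\beta}$ [1]. In particular $z_t\asymp t^{-1/\beta}$ for $\beta>0$. We write $q_t^x$ for the law of $x_t$ started from $x\in W$.

**Conditioned Measures.** On $\mathcal G_z$ define
$$\mu_z=\frac{z\,\pi}{\|\nabla g\|}\,\mathcal H^{d-1},\qquad \Pi_z=\frac{\mu_z}{\mu_z(\mathcal G_z)},\qquad \mathcal E_z(f)=\int\|D\nabla f\|^2d\mu_z .$$
The coarea formula gives $\pi=\int\mu_z\,dz/z$ on $W$, so $\Pi_z$ is $\pi$ conditioned on $g=z$. The form $\mathcal E_z$ has generator $\mathcal Lf=\mathcal A(D\nabla f)$. Let $\kappa_k(z)$ be the reciprocal of the $k$th nonzero eigenvalue of $-\mathcal L$ on $\mathcal G_z$. Thus $\kappa_1(z)$ is the Poincaré constant of $\Pi_z$.

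**Subanalytic Geometry.** *Definable* means globally subanalytic. We use four published facts.

- **(F1)** [14] Definable sets and functions are closed under first-order constructions, including suprema, distances and derivatives, and they admit definable choice. A definable function is $C^1$ off a set of lower dimension and has boundedly many monotonicity intervals on lines. A definable function of one variable has a Puiseux expansion at $0$. A definable function on $W$ that is continuous on each $\mathcal G_z$ is continuous on $\{0<g<z'\}$ for some $z'>0$.
- **(F2)** [15] A bounded definable family splits into finitely many definable families of *L-regular cells*. In suitable orthonormal coordinates, an open cell has the form $\{(x',x''):x'\in U,\ \xi_1(x')<x''<\xi_2(x')\}$ with $\xi_i\in C^1$ and $\|\nabla\xi_i\|\le C$. A cell of lower dimension is the graph of a $C^1$ map, with derivative bounded by $C$, over an open cell. Inner distances in a cell are at most $C$ times Euclidean distances.
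- **(F3)** [16] If $\Theta$ is definable and bounded on each level, then $\int_{\mathcal G_z}\Theta\,d\mathcal H^{d-1}$ either vanishes for small $z$ or is asymptotic to a nonzero multiple of $z^p|\log z|^q$.
- **(F4)** [17] There is a proper analytic map $\Phi$ from a manifold onto a neighborhood of $\mathcal G_0$ that is an isomorphism over $\{g\ne0\}$. Each point over $\mathcal G_0$ has coordinates $y$ in which $g\circ\Phi=\pm\prod y_i^{k_i}$ and the Jacobian of $\Phi$ is a nonvanishing analytic function times $\prod y_i^{l_i}$.

For a definable set $A$ with $\mu_z(A)>0$ for small $z$, the measures $\Pi_z(\cdot\mid A)$ have a weak limit as $z\downarrow0$. When $\pi$ is constant on $W$, this follows by applying (F3) to polynomials. The general case follows by reweighting. We set $\Pi_0=\lim_{z\downarrow0}\Pi_z$. For a loss $g\ge0$ this is the Gaussian-penalty limit considered in [1], because the penalized measures are mixtures of conditioned measures whose levels tend to zero.

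## 4 Main Results

### 4.1 The Critical Exponent

**Theorem 4.1.** For every $k\ge1$ the limit
$$a_k=\lim_{z\downarrow0}\frac{\log(1+\kappa_k(z))}{\log(1/z)}$$
exists and is independent of $\pi$. The sequence $a_k$ is nonincreasing and tends to $0$, and
$$a_1\le\theta\max\{1,d-2\}.$$

**Theorem 4.2 (Sharp threshold).** Fix any $\alpha>0$.

1. If $\beta>a_1$, then for every $x\in W$ and $\varepsilon>0$,
$$\mathrm{TV}(q_t^x,\Pi_{z_t})=O\big(t^{-1+a_1/\beta+\varepsilon}\big).$$
In particular, $q_t^x\to\Pi_0$ weakly.
2. If $0\le\beta<a_1$, then for every $\varepsilon>0$ and every sufficiently small $z$ there are $x,x'\in\mathcal G_z$ such that
$$\mathrm{TV}(q_t^x,q_t^{x'})\ge1-\varepsilon\qquad\text{for all }t\ge0.$$

Since $\theta<1$, the choice $\beta=\max\{1,d-2\}$ is valid without any knowledge of the singularities. Part 1 assumes no functional inequality, and its bound holds at the last time rather than the best time.

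### 4.2 What Is Sampled Below the Threshold

**Theorem 4.3 (Limit law).** Let $\beta>0$ differ from every $a_k$, and put
$$m=1+\#\{k\ge1:a_k>\beta\}.$$
There are disjoint definable sets $A_1,\dots,A_m\subset W$ and functions $p_i:W\to(0,1]$ with $\sum_ip_i=1$ such that, for every $x\in W$,
$$\mathrm{TV}\Big(q_t^x,\ \sum_{i=1}^mp_i(x)\,\Pi_{z_t}(\cdot\mid A_i)\Big)\longrightarrow0 .$$
Moreover, $\sup_{\mathcal G_z}p_i\to1$ as $z\downarrow0$, for each $i$.

Thus $q_t^x$ converges weakly to $\sum_ip_i(x)\Pi_0^i$, where $\Pi_0^i=\lim_{z\downarrow0}\Pi_z(\cdot\mid A_i)$. This limit equals $\Pi_0$ for all starts if and only if every $\Pi_0^i$ equals $\Pi_0$. Each well keeps positive probability under the dynamics even if its probability under $\Pi_z$ tends to zero.

## 5 Theoretical Analysis

We first turn small eigenvalues into definable traps. We then show that the moving process stays in those traps. All proofs are in the Appendix.

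### 5.1 From Eigenvalues to Traps

**Definition 5.1.** A function $f:W\to[0,1]$ is *tame* if it is definable and its restriction to each level is Lipschitz. It is a *$b$-trap* if, for all small $z$,
$$\mu_z(f=1)>0\qquad\text{and}\qquad\mathcal E_z(f)\le z^b\,\mu_z(f=1).$$
Nonnegative functions are *disjoint* if their pairwise products vanish.

Eigenfunctions need not be definable. The next result replaces every test function by a member of one finite list.

**Proposition 5.2.** For all $\varepsilon,P>0$ there is a finite set $\mathcal F$ of tame functions with the following property. For all small $z$ and every Lipschitz $\varphi:\mathcal G_z\to[0,1]$, some $F\in\mathcal F$ satisfies
$$\mathcal E_z(F)+\int_{\{\varphi\in\{0,1\}\}}|F-\varphi|^2\,d\mu_z\le z^{-\varepsilon}\mathcal E_z(\varphi)+z^P .$$

**Proposition 5.3.** If $0<b<a_k$, there are $k+1$ disjoint $b$-traps. Conversely, the existence of $k+1$ disjoint $b$-traps implies $a_k\ge b$.

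### 5.2 Following a Trap Across Levels

A bottleneck on each level would not confine the process if its position changed quickly with the level. Definability rules this out.

**Lemma 5.4.** Let $f$ be tame. On some set $\{0<g<z'\}$, the function $f$ is continuous and belongs to $W^{1,1}_{\rm loc}$, and for some $\vartheta>0$,
$$|Z\cdot\nabla f|\le Cg^\vartheta(1+\|D\nabla f\|)\quad\text{a.e.}$$

The landing field distorts mass at rate $\mathcal AZ$, which can be unbounded. The Stein identity of [1] lets us replace $Z$ by any field with the same normal component. We choose a field adapted to a trap of mass $z^\lambda$.

**Lemma 5.5.** For every $\lambda>0$ there is $\lambda_2>\lambda$ with the following property. For every $\lambda_0>\lambda$ there is a smooth field $X$ on some $\{0<g<z'\}$ such that $X\cdot\nabla g=g$, both $X$ and $\mathcal AX$ are bounded, and
$$\int_{\{\mathcal AX+\alpha\|X\|^2>\lambda_0\}}g^{-\lambda_2}\,d\pi<\infty .$$

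The distortion therefore exceeds $\lambda_0$ only on a set that is polynomially lighter than the trap. Killing the process on that set loses little probability and controls the density with the correct exponent.

**Proposition 5.6.** Let $f$ be a $b$-trap with $b>\beta\ge0$. If $x_0\sim\Pi_z(\cdot\mid f=1)$, then
$$\inf_{t\ge0}\mathbb Ef(x_t)\longrightarrow1\qquad\text{as }z\downarrow0 .$$
Moreover, $\liminf_{t\to\infty}\mathbb Ef(x_t)>0$ from every starting point in $W$.

## 6 Examples

**Regular Least Squares.** Let $g=\|F\|^2$ with $F:\mathbb R^d\to\mathbb R^n$ and $n\ge2$. Suppose that $0$ is a regular value of $F$ and that $F^{-1}(0)$ is connected. Near its zero set $F$ is a trivial fibration. Hence $\mathcal G_z$ is uniformly bi-Lipschitz to $F^{-1}(0)\times\sqrt z\,S^{n-1}$, and $\Pi_z$ is comparable to the product measure. It follows that $\kappa_1$ is bounded, $a_1=0$, and every $\beta>0$ succeeds.

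**Barriers in the Learning Coefficient.** Let $g\ge0$. The local learning coefficient $\lambda(x)$ of $x\in\mathcal G_0$ is characterized by
$$\operatorname{vol}\big(B(x,r)\cap\{g\le z\}\big)=z^{\lambda(x)+o(1)}$$
for all small $r$ [7]. It acts as an energy on the zero set.

**Proposition 6.1.** Let $S\subset\mathcal G_0$ be nonempty and compact. Suppose that $\mathcal G_0\setminus S$ is a disjoint union of relatively open sets $U\ni x$ and $V\ni y$. Then
$$a_1\ge\inf_S\lambda-\max\{\lambda(x),\lambda(y)\}.$$

**A Loss on Which Every $\beta\le1$ Fails.** For $d\ge3$, an integer $p\ge1$, and $e=(1,0,\dots,0)$, let
$$g(x)=\Big[(x_1^2+x_2^2-1)^2+\sum_{i\ge3}x_i^2\Big]\,\|x-e\|^{2p}\,\|x+e\|^{2p+2}.$$
This is a sum of squares of polynomials, and its zero set is a circle.

**Proposition 6.2.** This loss satisfies Assumption 3.1 and has $\Pi_0=\delta_{-e}$. Moreover,
$$a_1\ge b_p:=\frac{d-1}2-\frac d{2p+2}.$$
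For $0\le\beta<b_p$, there is no $x\in W$ for which $q_t^x$ converges weakly to $\Pi_0$.

For $d\ge4$ we have $b_4>1$. The entire range $\beta\in[0,1]$ then fails, for every $\alpha$ and every $\pi$. Letting $p\to\infty$ gives the lower bound $(d-1)/2$ on the worst critical exponent.

## 7 Conclusion and Limitations

At a singular analytic constraint, the landing exponent determines which distribution O-Langevin samples. The values $a_k$ are its phase transitions, and the largest of them separates convergence from permanent dependence on the start.

We do not settle convergence at $\beta=a_1$. Theorem 4.3 also leaves open the limit law at the other $a_k$ and at $\beta=0$. We bound $a_1$ but have no general formula for it. The results concern continuous time, fixed dimension, and starts below the first positive critical value of $g$. Networks with noncompact zero sets or nonanalytic activations require further arguments.

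## References

[1] R. Zhang, Q. Liu, X. T. Tong. Sampling in constrained domains with orthogonal-space variational gradient descent. NeurIPS, 2022.

[2] K. Jeon, M. Muehlebach, M. Tao. Fast non-log-concave sampling under nonconvex equality and inequality constraints with landing. NeurIPS, 2025.

[3] T. Lelièvre, M. Rousset, G. Stoltz. Hybrid Monte Carlo methods for sampling probability measures on submanifolds. *Numer. Math.* 143, 2019.

[4] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* 13, 1988.

[5] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

[6] L. Miclo. Recuit simulé sur $\mathbb R^n$. Étude de l'évolution de l'énergie libre. *Ann. Inst. H. Poincaré Probab. Statist.* 28, 1992.

[7] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.

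[8] Y. Gong, N. He, Z. Shen. Poincaré inequality for local log-Polyak-Łojasiewicz measures. arXiv:2501.00429.

[9] M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.

[10] Y. Wang, L. Zhu. An Eyring–Kramers formula for singular wells. arXiv:2611.14603.

[11] Y. Wang, L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.

[12] M. Gromov. Spectral geometry of semi-algebraic sets. *Ann. Inst. Fourier* 42, 1992.

[13] A. Valette, G. Valette. Poincaré inequality on subanalytic sets. *J. Geom. Anal.* 31, 2021. See also arXiv:2111.05019.

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998. L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[15] K. Kurdyka, A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.

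[16] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.

[17] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero. *Ann. of Math.* 79, 1964. See also E. Bierstone, P. Milman, *Invent. Math.* 128, 1997.

[18] J. R. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. *J. ACM* 61, 2014.

[19] V. Maz'ya. *Sobolev Spaces*. Springer, 1985.

[20] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48, 1998.

## A Proofs

Throughout, $z$ is sufficiently small, and we often omit the subscript $z$. The norm $\|\cdot\|_2$ is that of $L^2(\mu_z)$.

### A.1 Geometry of One Level

Put $\rho(x)=c_0\|\nabla g(x)\|$, with $c_0$ so small that $\nabla g$ varies by at most $\|\nabla g(x)\|/100$ on $B(x,100\rho(x))$. Then $\rho\ge cz^\theta\ge z$ on $\mathcal G_z$.

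At scale $\rho(x)$, the level is a graph of small slope over its tangent plane, and $\mu_z$ has density comparable to $z/\rho(x)$. Hence, for $x\in\mathcal G_z$ and $r\le10\rho(x)$,
$$\mu(B(x,r))\asymp\frac{z\,r^{d-1}}{\rho(x)},\qquad \int_{B(x,r)}|f-\bar f|^2d\mu\le Cr^2\int_{B(x,2r)}\|D\nabla f\|^2d\mu,\tag{1}$$
where $\bar f$ is the mean over $B(x,r)$.

By (F2) and connectedness, $\mathcal G_z$ has bounded area and bounded inner diameter. In particular $\mu_z(\mathcal G_z)\le Cz^{1-\theta}$. We claim that
$$\kappa_1(z)\le Cz^{-\theta\max\{1,d-2\}}.\tag{2}$$

Choose a maximal disjoint family of balls $B(x_j,\rho_j/10)$, with $x_j\in\mathcal G_z$ and $\rho_j=\rho(x_j)$. The balls of radius $\rho_j/4$ cover the level, and those of radius $6\rho_j$ have bounded overlap. Let $f_j$ be the mean of $f$ on $B(x_j,\rho_j)$. If two covering balls meet, (1) gives
$$|f_j-f_{j'}|^2\le Cz^{-1}\rho_j^{4-d}\int_{B(x_j,6\rho_j)}\|D\nabla f\|^2d\mu .$$

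Join any two centers by a curve of bounded length in $\mathcal G_z$. From the covering balls meeting this curve, extract a chain without repetitions. Each corresponding $B(x_j,\rho_j)$ contains either the whole curve or a part of length at least $3\rho_j/4$. Bounded overlap thus gives $\sum\rho_j\le C$ along the chain. By Cauchy–Schwarz, any two means satisfy
$$|f_j-f_{j'}|^2\le Cz^{-1-\theta(d-3)_+}\,\mathcal E(f).$$
Multiplying by $\mu(\mathcal G_z)$ and adding the local variances from (1) proves (2).

### A.2 Proof of Proposition 5.2

We may take $\pi\equiv1$ on $W$ and $W\subset B(0,1)$, since these changes only affect constants. Write $n=d-1$. All exponents chosen in this subsection are rational.

**Lemma A.1.** Let $S_z$ be a bounded definable family of dimension at most $n$, and let $\delta,P>0$. There are finitely many disjoint definable families $C_i\subset S_z$ with $\mathcal H^n(S_z\setminus\bigcup C_i)\le z^P$, such that each nonempty $C_i$ is the image of an open rectangular box in $\mathbb R^n$ under a $z^{-\delta}$-bi-Lipschitz map.

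*Proof.* We use induction on $n$. The case $n=0$ is immediate.

By (F2), it suffices to treat an open cell $\{x'\in U,\ \xi_1<x_n<\xi_2\}$ in $\mathbb R^n$. Indeed, boxes are convex, so composing a box parametrization with a graph map of bounded derivative changes its bi-Lipschitz constant by a bounded factor.

Discard the part where $\xi_2-\xi_1\le z^P$. Split the rest of $U$ into finitely many sets on which $\ell z^\delta<\xi_2-\xi_1\le\ell$, with $\ell$ an integer power of $z^\delta$. Apply the induction hypothesis to each set. Over a piece with parametrization $\phi$, use
$$(t',t_n)\longmapsto\Big(\phi(t'),\ \big[\xi_1+\tfrac{t_n}{\ell}(\xi_2-\xi_1)\big](\phi(t'))\Big),\qquad 0<t_n<\ell .$$
This map is $Cz^{-\delta}$-Lipschitz. Solving first for $t'$ and then for $t_n$ shows that its inverse is $Cz^{-3\delta}$-Lipschitz. The discarded measure is $O(z^P)$. Since $\delta$ and $P$ are arbitrary, the lemma follows. ∎

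**Lemma A.2.** If $\Theta(z,y,x)\in[0,z^{-P}]$ is definable, then $z^P+\int_{\mathcal G_z}\Theta\,d\mathcal H^n(x)$ agrees with a definable function of $(z,y)$ up to a factor $C|\log z|^n$.

*Proof.* The graphs in (F2) reduce the claim to integrals over $[-1,1]^n$ of definable functions with values in $[z^P,Cz^{-P}]$. In one variable, put
$$I=\sup_{\tau>0}\ \tau\,|\{\Theta>\tau\}| .$$
This is definable in the remaining variables, because each superlevel set is a union of boundedly many intervals. We have $I\ge2z^P$, and the layer-cake formula gives $I\le\int\Theta\le C|\log z|\,I$. Iterate over the coordinates. ∎

**Step 1: Cells.** Fix an integer $K\ge1$, a number $\delta\le1/(3K)$, and $P\ge3$. Put
$$\Lambda=z^{-\delta},\qquad R=z^{-1/K},\qquad r_j=zR^j\quad(0\le j\le K).$$
The symbol $\lesssim$ hides a factor $Cz^{-c_1\delta}$, where $c_1$ depends only on $d$ and $K$.

The density of $\mu$ lies in $[z^2,1]$. Split $\mathcal G_z$ into finitely many definable sets on which it varies by a factor at most $\Lambda$, and apply Lemma A.1 to each. We obtain cells $C_1,\dots,C_N$ whose complement has mass $O(z^P)$. Let $\mu'$ be the restriction of $\mu$ to their union. We identify a vector in $\mathbb R^N$ with the function that equals its $i$th entry on $C_i$.

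For every ball $B(x,r)$ and every Lipschitz $\varphi:\mathcal G_z\to[0,1]$, there is $\mathbf c\in[0,1]^N$ such that
$$\int_{B(x,r)}|\varphi-\mathbf c|^2d\mu'\lesssim r^2\int_{B(x,3\Lambda^2r)}\|D\nabla\varphi\|^2d\mu .\tag{3}$$
To see this, note that the preimage of $C_i\cap B(x,r)$ lies in the intersection of its box with a ball of radius $2\Lambda r$ centered at one of its points. This intersection is convex, and its image lies in $B(x,3\Lambda^2r)$. The Poincaré inequality for convex sets gives (3).

We will round $\mathbf c$ as follows. Some open interval in $[0,1]$ of length at least $1/(N+1)$ contains no entry of $\mathbf c$. Let $T$ be the ramp that rises linearly from $0$ to $1$ across this interval. Then
$$T(0)=0,\qquad T(1)=1,\qquad \operatorname{Lip}T\le N+1,\qquad T(\mathbf c)\in\{0,1\}^N.\tag{4}$$

**Step 2: Construction.** Let $\Sigma_j=\{0,1\}^N$ for $j\ge1$, and let $\Sigma_0$ consist of the two constant vectors. For $\tau\in\Sigma_0$, let $F_{-1}^\tau$ be the corresponding constant function and set $e_{-1}^\tau=0$.

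For $j=0,\dots,K$ and every $\sigma\in\{0,1\}^N$, we construct $F_j^\sigma:\mathbb R^d\to[0,1]$ and define, on the cells,
$$e_j^\sigma=\|D\nabla F_j^\sigma\|^2+r_j^{-2}|F_j^\sigma-\sigma|^2 .$$
Here $D\nabla$ is the intrinsic gradient on $\mathcal G_z$, set to zero where it does not exist.

For $y\in\mathbb R^d$ and $\tau\in\Sigma_j$, consider the cost
$$z^P+\int_{B(y,3r_j)}\big(e_{j-1}^\tau+r_j^{-2}|\sigma-\tau|^2\big)\,d\mu'.$$
Replace it by its definable approximation from Lemma A.2. Let $Y_\tau$ be the set of $y$ at which $\tau$ minimizes that approximation. Define
$$\chi_\tau=\frac{(1-\operatorname{dist}(\cdot,Y_\tau)/r_j)_+}{\sum_{\tau'}(1-\operatorname{dist}(\cdot,Y_{\tau'})/r_j)_+},\qquad F_j^\sigma=\sum_{\tau\in\Sigma_j}\chi_\tau F_{j-1}^\tau .$$
The denominator is at least $1$, so $\operatorname{Lip}\chi_\tau\le C/r_j$. By induction, $F_j^\sigma$ is definable in $(z,x)$ and $C/z$-Lipschitz in $x$. This also justifies the use of Lemma A.2.

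Since $\sum_\tau\nabla\chi_\tau=0$, almost everywhere on the cells we have
$$e_j^\sigma\le C\sum_{\tau:\,\chi_\tau>0}\big(e_{j-1}^\tau+r_j^{-2}|\sigma-\tau|^2\big).$$
If $\chi_\tau$ is positive somewhere in $B(x,r_j)$, then $\tau$ is a minimizer at some $y$ with
$$B(x,r_j)\subset B(y,3r_j)\subset B(x,5r_j).$$
Consequently, for **every** $\tau\in\Sigma_j$,
$$\int_{B(x,r_j)}e_j^\sigma\,d\mu'\lesssim z^P+\int_{B(x,5r_j)}\big(e_{j-1}^\tau+r_j^{-2}|\sigma-\tau|^2\big)\,d\mu'.\tag{5}$$

**Step 3: Comparison.** We claim that for all $x\in\mathbb R^d$, all $\sigma$, and all Lipschitz $\varphi:\mathcal G_z\to[0,1]$,
$$\int_{B(x,r_j)}e_j^\sigma\,d\mu'\lesssim r_j^{-2}\int_{B(x,6r_j)}|\varphi-\sigma|^2d\mu'+R^2\int_{B(x,\Lambda^3r_j)}\|D\nabla\varphi\|^2d\mu+R^{jd}z^P.\tag{6}$$

For $j=0$, (1) gives a constant $c\in[0,1]$ with
$$\int_{B(x,5r_0)}|\varphi-c|^2d\mu\le Cr_0^2\int_{B(x,25r_0)}\|D\nabla\varphi\|^2d\mu .$$
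Use (5) with the constant $\tau\in\{0,1\}$ nearest to $c$. Since $|\sigma-\tau|\le2|\sigma-c|$, we obtain (6).

For $j\ge1$, take $\mathbf c$ from (3) on $B(x,6r_j)$, take $T$ from (4), and use (5) with $\tau=T(\mathbf c)$. We have
$$|\sigma-\tau|\le C\big(|\sigma-\varphi|+|\varphi-\mathbf c|\big),\qquad |T\circ\varphi-\tau|\le C|\varphi-\mathbf c| .$$
The first inequality and (3) bound the term containing $|\sigma-\tau|^2$.

For the other term, cover $B(x,5r_j)$ by $O(R^d)$ balls of radius $r_{j-1}$ with $r_{j-1}$-separated centers in $B(x,5r_j)$. Their $\Lambda^3$-fold dilates lie in $B(x,6r_j)$ and have overlap $O(\Lambda^{3d})$. Apply the induction hypothesis to $(T\circ\varphi,\tau)$ on each ball and sum:
$$\int_{B(x,5r_j)}e_{j-1}^\tau\,d\mu'\lesssim r_{j-1}^{-2}\int_{B(x,6r_j)}|\varphi-\mathbf c|^2d\mu'+R^2\int_{B(x,6r_j)}\|D\nabla\varphi\|^2d\mu+R^{jd}z^P .$$
Now (3) and $r_j/r_{j-1}=R$ give (6). The losses $R^2$ from different scales add, so they do not compound.

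**Step 4: Conclusion.** Given $\varphi$, take $\mathbf c$ from (3) on $B(0,1)$, take $T$ from (4), and put $\sigma=T(\mathbf c)$. Apply (6) to $(T\circ\varphi,\sigma)$ with $j=K$ and $x=0$, noting that $r_K=1$. The complement of the cells contributes $O(z^{P-2})$. Therefore
$$\mathcal E(F_K^\sigma)+\|F_K^\sigma-T\circ\varphi\|_2^2\lesssim z^{-2/K}\mathcal E(\varphi)+z^{P-d}.$$
Also $T\circ\varphi=\varphi$ wherever $\varphi\in\{0,1\}$. Choose $K$ large, then $\delta$ small and $P$ large. The functions $F_K^\sigma$, evaluated with parameter $z=g(x)$, form the required set $\mathcal F$. ∎

### A.3 Proofs of Theorem 4.1 and Proposition 5.3

Changing $\pi$ changes each $\kappa_k$ by a bounded factor. Disjoint functions are orthogonal both in $L^2$ and for $\mathcal E$. By the min–max principle, $k+1$ disjoint $b$-traps therefore give $\kappa_k(z)\ge z^{-b}$ for all small $z$.

Let $\bar a$ be the upper limit in Theorem 4.1. By (2), $\bar a\le d$. It suffices to construct $k+1$ disjoint $b$-traps whenever $0<b<\bar a$. Choose $\varepsilon>0$ with $b+4\varepsilon<\bar a$, and work along a sequence $z\to0$ on which $\kappa_k\ge z^{-b-4\varepsilon}$.

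*Localization, following [18].* Let $\Psi:\mathcal G_z\to\mathbb R^{k+1}$ collect the first $k+1$ orthonormal eigenfunctions, including the constant. Let $\nu$ be the image of $\|\Psi\|^2\mu$ under $\Psi/\|\Psi\|$. It has mass $k+1$, and $\int\langle\omega,v\rangle^2d\nu(\omega)=1$ for every unit vector $v$.

Put $4\eta=(2k+2)^{-1/2}$. The set $\{|\langle\omega,v\rangle|\ge4\eta\}$ has $\nu$-mass at least $1/2$. It therefore contains a point whose $\eta$-neighborhood has mass at least a constant $c_k>0$. Choose such points $\omega_0,\dots,\omega_k$ successively, taking $v$ orthogonal to the earlier ones. They are $4\eta$-separated, so the functions
$$\psi_i=\Big(\|\Psi\|-\frac1{2\eta}\big\|\Psi-\|\Psi\|\,\omega_i\big\|\Big)_+$$
are disjoint. They satisfy $\|\psi_i\|_2^2\ge c_k/4$ and $\mathcal E(\psi_i)\le C/\kappa_k$.

*Truncation, following [19].* For $\psi=\psi_i$ and $j\in\mathbb Z$, let $\varphi^{(j)}=\min\{1,(2^{-j}\psi-1)_+\}$. Then
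$$\mathcal E(\psi)=\sum_j4^j\mathcal E(\varphi^{(j)}),\qquad \|\psi\|_2^2\le\sum_j4^{j+2}\mu(\varphi^{(j)}=1).$$
So one truncation $\varphi_i$ has $M_i:=\mu(\varphi_i=1)>0$ and $\mathcal E(\varphi_i)\le CM_i/\kappa_k$.

We can also arrange $M_i\ge z^{d+1}$. Cover the level by balls of radius $z$ with $z$-separated centers on it. If every mean of $\varphi_i$ were at most $1/2$, then (1) would give $M_i\le Cz^2\mathcal E(\varphi_i)<M_i$. Hence one mean exceeds $1/2$, and $\mu(\varphi_i\ge1/4)\ge cz^d$. Replace $\varphi_i$ by $\min\{1,4\varphi_i\}$.

*Passing to tame functions.* Order the indices so that $M_0\le\dots\le M_k$. Proposition 5.2, with $P=2d+2$, supplies $F_i\in\mathcal F$ for which its left side is at most $z^{b+2\varepsilon}M_i$. Define
$$f_j=\min\Big\{1,\ (4F_j-2)_+,\ \min_{i<j}(2-4F_i)_+\Big\}.$$
These functions are tame and disjoint, and $\mathcal E(f_j)\le Cz^{b+2\varepsilon}M_j$.

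On $\{\varphi_j=1\}$, all other $\varphi_i$ vanish. By Chebyshev's inequality, on at least half of this set we have $F_j\ge3/4$ and $F_i\le1/4$ for all $i<j$. Thus $\mu(f_j=1)\ge M_j/2$.

Since $\mathcal F$ is finite, the tuple $(F_0,\dots,F_k)$ is constant along a subsequence. By (F3), each of $\mathcal E_z(f_j)$ and $\mu_z(f_j=1)$ is eventually zero or comparable to some $z^p|\log z|^q$. The estimates along the subsequence therefore show that each $f_j$ is a $b$-trap. This proves the existence of $a_k$ and Proposition 5.3.

Finally, the $F_i$ are distinct, because $F_i=F_j$ with $i<j$ would force $f_j=0$. Taking $b=\varepsilon$, we see that $a_k>5\varepsilon$ implies $k+1\le|\mathcal F|$. The set $\mathcal F$ does not depend on $k$, so $a_k\to0$. The bound on $a_1$ is (2). ∎

### A.4 Proofs of Lemmas 5.4 and 5.5

*Proof of Lemma 5.4.* By (F1), $f$ is continuous near $\mathcal G_0$ in $W$, and it is piecewise $C^1$ with uniformly bounded variation on lines. Hence $f\in W^{1,1}_{\rm loc}$ there.

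For the estimate we use a curve argument in the manner of [20]. Let $\omega(z)$ be the supremum of
$$\min\Big\{1,\ \frac{|Z\cdot\nabla f|}{1+\|D\nabla f\|}\Big\}$$
over points of $\mathcal G_z$ near which $f$ is $C^1$. Unless $\omega$ vanishes for small $z$, choose a definable curve $x(z)\in\mathcal G_z$ of such points attaining at least $\omega(z)/2$.

Both $x$ and $f\circ x$ are bounded and definable. Their Puiseux expansions show that $zx'$ and $z(f\circ x)'$ are $O(z^\vartheta)$ for some $\vartheta>0$. Differentiating $g(x(z))=z$ gives $zx'=Z+zDx'$, so
$$Z\cdot\nabla f=z(f\circ x)'-zx'\cdot D\nabla f$$
along the curve. Thus $\omega(z)=O(z^\vartheta)$. ∎

*Proof of Lemma 5.5.* Take finitely many charts from (F4), with $|y_i|\le1$. Take smooth nonnegative functions $\chi_\nu$, compactly supported in these charts, whose sum is $1$ near $\Phi^{-1}(\mathcal G_0)$.

In each chart, put $\ell_i=(l_i+1)/k_i$ for the indices with $k_i>0$, and let $J=\{i:\ell_i\le\lambda\}$. Choose $\lambda_2>\lambda$ smaller than every $\ell_i>\lambda$ in every chart.

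Fix $\varepsilon\in(0,1)$ with $\lambda+d\varepsilon<\lambda_0$. If $J\ne\emptyset$, define
$$X_\nu=\sum_{i\in J}\frac{w_i}{k_i}\,y_i\partial_i,\qquad w_i=\frac{|y_i|^{-\varepsilon}}{\sum_{j\in J}|y_j|^{-\varepsilon}} .$$
If $J=\emptyset$, take $X_\nu=k_i^{-1}y_i\partial_i$ for one index with $k_i>0$. Each field is smooth over $\{g>0\}$ and satisfies $X_\nu(g\circ\Phi)=g\circ\Phi$. Let $X$ be the pushforward of $\sum_\nu\chi_\nu X_\nu$. It is bounded, and $X\cdot\nabla g=g$.

In a chart, $\pi$ has density $\prod|y_i|^{l_i}$ times a smooth positive function. When $J\neq\emptyset$, the chart therefore contributes
$$\sum_{i\in J}\Big[\chi_\nu w_i\ell_i+\frac{\chi_\nu}{k_i}\,y_i\partial_iw_i+O(w_i|y_i|)\Big]$$
to $\mathcal AX$, and it contributes $O(\sum_Jw_i|y_i|)$ to $\|X\|$. We have
$$|y_i\partial_iw_i|\le\varepsilon,\qquad w_i|y_i|\le\min_{j\in J}|y_j|^\varepsilon .$$
Charts with $J=\emptyset$ contribute bounded terms, so $\mathcal AX$ is bounded.

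These estimates also give an $\eta>0$ with the following property. Every point where $\mathcal AX+\alpha\|X\|^2>\lambda_0$ lies in the support of some $\chi_\nu$ in whose chart $|y_j|\ge\eta$ for all $j\in J$. On such a set, the integrability of $g^{-\lambda_2}$ only requires $l_i-\lambda_2k_i>-1$ for $i\notin J$. This holds by the choice of $\lambda_2$. ∎

### A.5 Evolution of the Density and Proof of Proposition 5.6

We use the clock $s=\log(1/z)$, so that $ds=\gamma\,dt$ with $\gamma=\alpha e^{-\beta s}\le\alpha$. Primes and subscripts now refer to $s$.

Let $Y$ be a smooth field with $Y\cdot\nabla g=g$. Then $\int F\,d\mu_s$ is the flux of $F\pi Y$ through the level. For continuous $F\in W^{1,1}_{\rm loc}$, the divergence theorem gives
$$\Big(\int F\,d\mu\Big)'=-\int\big(Y\cdot\nabla F+F\,\mathcal AY\big)\,d\mu .\tag{7}$$
Take $X$ from Lemma 5.5 and write $h=\mathcal AX$. Since $X-Z=DX$, comparing $Y=Z$ with $Y=X$ yields the Stein identity
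$$\int F\,\mathcal AZ\,d\mu=\int\big(Fh+DX\cdot\nabla F\big)\,d\mu .\tag{8}$$

On this clock, the process has generator $-Z\cdot\nabla+\gamma^{-1}\mathcal L$. The flow of $Z$ identifies it with a time-dependent elliptic diffusion on one compact connected manifold. Its law therefore has a smooth positive density at every time after the start.

Kill the process at a smooth bounded rate $\zeta\ge0$, and write its surviving law as $u\mu_s$. Regard $u$ as a function on the union of the visited levels. By (7) and the symmetry of $\mathcal L$,
$$-\big(Z\cdot\nabla u+u\,\mathcal AZ\big)=\gamma^{-1}\mathcal Lu-\zeta u .$$
Write $Q=\int u^2d\mu$. Together with (7) and (8), this equation gives
$$Q'=-\frac2\gamma\mathcal E(u)+\int\big[(h-2\zeta)u^2+2u\,DX\cdot\nabla u\big]\,d\mu,\tag{9}$$
$$\Big(\int fu\,d\mu\Big)'=-\int u\,Z\cdot\nabla f\,d\mu-\frac1\gamma\mathcal E(f,u)-\int\zeta fu\,d\mu\tag{10}$$
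for tame $f$. When $\zeta=0$, it also gives
$$\Big(\int u\log u\,d\mu\Big)'=-\frac4\gamma\mathcal E(\sqrt u)+\int\big(hu+DX\cdot\nabla u\big)\,d\mu .\tag{11}$$

*Proof of Proposition 5.6.* By (F3), $\mu_s(f=1)=e^{-\lambda s+o(s)}$, and $\lambda\ge1-\theta>0$ by Section A.1. Take $\lambda_2$ from Lemma 5.5 and choose
$$\lambda<\lambda_0<\lambda_1<\min\{\lambda_2,\ \lambda+b-\beta\}.$$
Then $\mathcal E_s(f)\le e^{-(\lambda_1+\beta+c)s}$ for some $c>0$ and all large $s$.

Take the field $X$ corresponding to $\lambda_0$, and let $B=\{h+\alpha\|X\|^2>\lambda_0\}$. Choose a smooth bounded $\zeta\ge0$ that vanishes outside $B$ and satisfies
$$h+\alpha\|X\|^2-2\zeta\le\lambda_1 .$$
Young's inequality in (9) gives $Q'+\mathcal E(u)/\gamma\le\lambda_1Q$. At a large starting time $s_0$ we have $Q(s_0)=1/\mu_{s_0}(f=1)\le e^{\lambda_1s_0}$. Hence
$$Q(s)\le e^{\lambda_1s},\qquad\int_{s_0}^\infty e^{-\lambda_1s}\,\frac{\mathcal E(u)}\gamma\,ds\le1 .$$

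We integrate the absolute values of the three terms of (10) over $[s_0,\infty)$. By Lemma 5.4, the first contributes at most
$$C\int_{s_0}^\infty e^{-\vartheta s}\Big(1+\sqrt{Q\,\mathcal E(f)}\Big)\,ds=O(e^{-\vartheta s_0}).$$
By Cauchy–Schwarz, the second contributes at most
$$\Big(\int_{s_0}^\infty e^{\lambda_1s}\,\frac{\mathcal E(f)}\gamma\,ds\Big)^{1/2}=O(e^{-cs_0/2}).$$
The third contributes at most
$$C\int_{s_0}^\infty\sqrt{Q\,\mu_s(B)}\,ds\le C\Big(\int_{s_0}^\infty e^{(\lambda_1-\lambda_2)s}ds\Big)^{1/2}\Big(\int_Bg^{-\lambda_2}d\pi\Big)^{1/2}.$$
All three bounds tend to zero as $s_0\to\infty$. Initially $\int fu\,d\mu=1$, and the unkilled law dominates the killed one. This proves the first claim.

From any starting point, the law at a large fixed $s_0$ has a positive continuous density. It therefore dominates a positive multiple of $\Pi_{s_0}(\cdot\mid f=1)$. The Markov property gives the second claim. ∎

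### A.6 Proof of Theorem 4.2

*Part 1.* Take $\zeta=0$ and any field from Lemma 5.5. Let $v=\mu(\mathcal G)u$ be the density of the law relative to $\Pi_s$, and put $V=\mathbb E_\Pi(v-1)^2$. By (7), $(\log\mu(\mathcal G))'=-\mathbb E_\Pi h$. Thus (9) becomes
$$V'=-\frac2\gamma\mathbb E_\Pi\|D\nabla v\|^2+\mathbb E_\Pi\big[v^2(h-\mathbb E_\Pi h)\big]+2\,\mathbb E_\Pi[v\,DX\cdot\nabla v].$$
In the middle term, expand $v^2=(v-1)^2+2(v-1)+1$. Young's inequality and the Poincaré inequality then give
$$V'\le-\frac V{\gamma\kappa_1}+C(V+\sqrt V)+C\gamma(1+V).$$

Fix $b\in(a_1,\beta)$ and set $\eta(s)=\alpha e^{-(\beta-b)s}$. For large $s$, both $\gamma$ and $\gamma\kappa_1$ are at most $\eta$, so
$$V'\le-\frac V{2\eta}+C\eta,\qquad\text{and hence}\qquad \Big(\frac V{\eta^2}\Big)'\le\frac1\eta\Big(C-\frac V{4\eta^2}\Big).$$
Therefore $V=O(\eta^2)$. The total variation distance is $O(z_t^{\beta-b})=O(t^{-1+b/\beta})$.

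*Part 2.* Proposition 5.3 gives two disjoint $b$-traps $f_0,f_1$ with $b>\beta$. Put $\nu_i=\Pi_z(\cdot\mid f_i=1)$. Proposition 5.6 and $f_0+f_1\le1$ imply that, for small $z$,
$$\iint\mathrm{TV}(q_t^x,q_t^{x'})\,d\nu_0(x)\,d\nu_1(x')\ge1-\varepsilon/2\qquad\text{for all }t.$$
The integrand is nonincreasing in $t$. Its limit is therefore at least $1-\varepsilon$ for some pair $(x,x')$. ∎

### A.7 Proof of Theorem 4.3

Take disjoint $b$-traps $f_1,\dots,f_m$ with $b>\beta$. If $m=1$, take $f_1\equiv1$. Choose $c>0$ with $a_m<\beta-3c$, so that $\kappa_m\le e^{(\beta-3c)s}$ for large $s$.

Let $\mathsf P$ be the $L^2(\mu_s)$ projection onto the span of the $f_i$. On this span the Rayleigh quotient is at most $e^{-\beta s}=o(1/\kappa_m)$. Apply min–max to the space obtained by adjoining $v-\mathsf Pv$. This gives
$$\|v-\mathsf Pv\|_2^2\le2\kappa_m\,\mathcal E(v-\mathsf Pv)\le4\kappa_m\big(\mathcal E(v)+\mathcal E(\mathsf Pv)\big).\tag{12}$$

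**Step 1: The traps are nearly indicators.** For $v=f_i^2$ we have $\mathsf Pv=c_if_i$ with $c_i\in[0,1]$. So (12) gives
$$\|f_i^2-c_if_i\|_2^2=o(\mu(f_i=1)).$$
Restricting to $\{f_i=1\}$ shows $c_i\to1$. Hence $\|f_i(1-f_i)\|_2=o(\|f_i\|_2)$.

Replace $f_i$ by $\min\{1,2f_i\}$, decreasing $b$ slightly. The new traps satisfy
$$\|f_i-\mathbf 1_{A_i}\|_2^2=o(\mu(A_i)),\qquad A_i:=\{f_i=1\}.\tag{13}$$
Inequality (12) holds for them as well. Write $\Pi_s^i=\Pi_s(\cdot\mid A_i)$.

**Step 2: The law is nearly a mixture at closely spaced times.** Fix a starting point and take $\zeta=0$. Let $H(s)\ge0$ be the relative entropy of the law with respect to $\Pi_s$. From (11), Young's inequality, and the boundedness of $h$ and $X$,
$$H'\le-\frac3\gamma\mathcal E(\sqrt u)+C .$$
Thus $\int_{s_1}^s\mathcal E(\sqrt u)/\gamma\le Cs$ for a fixed large $s_1$. For large $s$, there is consequently an $s'\in[s-e^{-cs},s]$ at which
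$$\kappa_m\,\mathcal E(\sqrt u)\le Cs\,e^{-2cs}.$$
By (12) and (13), $\sqrt u$ is then $o(1)$-close in $L^2$ to a linear combination of the $\mathbf 1_{A_i}$. Squaring and normalizing, we find that the law at $s'$ is $o(1)$-close in total variation to a mixture of the $\Pi_{s'}^i$.

**Step 3: The same holds at all large times.** Start instead from $\Pi_{s'}^i$, and let $\tilde u$ be the density at time $s$. By (9), $Q'\le CQ$.

By (F3), $\mu_{s'}(A_i)/\mu_s(A_i)\to1$ when $\pi$ is constant on $W$. The same holds for general $\pi$, because the mean of $\pi$ under the corresponding conditioned measures has a positive limit. Hence
$$\|\tilde u\|_2^2\le\frac{1+o(1)}{\mu_s(A_i)} .$$

Proposition 5.6 gives $\int f_i\tilde u\,d\mu\to1$. With (13), this yields $\int_{A_i}\tilde u\,d\mu\to1$. Expanding the square, we obtain
$$\mu_s(A_i)\,\Big\|\tilde u-\frac{\mathbf 1_{A_i}}{\mu_s(A_i)}\Big\|_2^2\longrightarrow0 .$$
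So this law is $o(1)$-close to $\Pi_s^i$ in total variation. By linearity and contraction of total variation, the original law at $s$ is $o(1)$-close to a mixture $\sum_ip_i(s)\Pi_s^i$.

**Step 4: The weights converge.** Proposition 5.6 and $\sum_jf_j\le1$ give
$$\sup_{s''\ge s}\big|\mathbb Ef_i(x_{s''})-p_i(s)\big|\longrightarrow0 .$$
Thus $\mathbb Ef_i(x_s)$ and $p_i(s)$ converge to a common limit $p_i(x)$. The second claim of Proposition 5.6 shows that $p_i(x)>0$. Its first claim and dominated convergence give $\int p_i\,d\Pi_s^i\to1$, which proves the last assertion. ∎

### A.8 Proofs of Propositions 6.1 and 6.2

For a definable set $O$, the coarea formula and (F3) show that $\mu_z(O)$ and $\operatorname{vol}(O\cap\{0<g\le z\})$ have the same exponent in $z$.

*Proof of Proposition 6.1.* Cover $S$ by a finite union $O$ of sufficiently small open balls, so that $\mu_z(O)\le z^{\inf_S\lambda+o(1)}$. The sets $(U\setminus O)\cup\{x\}$ and $(V\setminus O)\cup\{y\}$ are disjoint and compact. Choose a polynomial $\phi$ greater than $1$ on the first and less than $-1$ on the second. Put
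$$f_\pm=\min\{1,(\pm\phi)_+\}.$$
For small $z$ we have $\mathcal G_z\subset O\cup\{|\phi|>1\}$, so $\mathcal E(f_\pm)\le C\mu_z(O)$. Also
$$\mu_z(f_+=1)\ge z^{\lambda(x)+o(1)},\qquad\mu_z(f_-=1)\ge z^{\lambda(y)+o(1)}.$$
Thus $f_\pm$ are disjoint $b$-traps for every $b$ below the stated bound. Apply Proposition 5.3. ∎

*Proof of Proposition 6.2.* The function $g$ is proper. Near the circle, write
$$x=\big((1+w)\cos\omega,\ (1+w)\sin\omega,\ y\big),\qquad r^2=w^2+\|y\|^2 .$$
The first factor of $g$ is $w^2(2+w)^2+\|y\|^2$, and
$$\|x\mp e\|^2=r^2+2(1+w)(1\mp\cos\omega).$$
It follows that $\partial_r\log g\ge2/r-C$ along normal rays. Small levels are therefore homeomorphic to $S^1\times S^{d-2}$, which is connected.

Away from $\pm e$ we have $g\asymp r^2$, so $\lambda=(d-1)/2$ there. Near $e$ we have $g\asymp r^2(r^2+\omega^2)^p$. Put $\ell=z^{1/(2p+2)}$. The part of $\{g\le z\}$ with $|\omega|\le\ell$ has volume comparable to $\ell^d$. The remaining part near $e$ has volume at most
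$$C\int_\ell^1\big(\sqrt z\,\omega^{-p}\big)^{d-1}d\omega\le C\ell^d .$$
Hence $\lambda(e)=d/(2p+2)$, and likewise $\lambda(-e)=d/(2p+4)$. The point $-e$ is the unique minimizer of $\lambda$, so $\Pi_0=\delta_{-e}$.

Apply Proposition 6.1 with $S=\{(0,\pm1,0,\dots,0)\}$, $x=e$ and $y=-e$. This gives $a_1\ge b_p$. The trap $f_+$ from its proof is continuous on $\mathbb R^d$ and vanishes at $-e$. For $\beta<b_p$, Proposition 5.6 gives $\liminf_t\mathbb Ef_+(x_t)>0$ from every start in $W$. Weak convergence to $\delta_{-e}$ is therefore impossible. ∎
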